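# Estimating Risk Aversion in First-Price Auctions: A Shorter Proof of the Convergence Rate and a Boundary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zincenko (2016) constructs a sieve estimator of risk preferences in first-price auctions with independent private values and exogenous participation, and states its uniform convergence rate. This paper gives a short, self-contained proof of that rate under his assumptions, which I read as including smooth support boundaries. For his original estimator, the rate holds when the smoothness index is one, when there are no covariates, or when the bid support does not vary locally with the covariates. For every other admissible combination of smoothness and number of covariates, a counterexample shows that the rate is false as stated. Rescaling bids to a common support, whose endpoints he treats as known, restores the rate in all cases.

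**JEL Classification:** C14, D44.

**Keywords:** First-price auction, risk aversion, sieve estimation, convergence rate, boundary bias.

## 1 Introduction

Bidders raise their bids when they face more rivals, and the size of the response reveals their attitude toward risk. Guerre, Perrigne, and Vuong (2009) use this fact to identify $\lambda^{-1}$, where $\lambda=U/U'$ and $U$ is the utility function. Zincenko (2016) turns their identifying equation into a minimum-distance estimator. His Theorem 1 states that the estimator converges uniformly at a rate $r_L^*$, which depends on the number of auctions $L$, the smoothness $S$, and the number of covariates $D$.[^1]

This paper has two aims. The first is a simpler proof, which comes from two changes.

The first change concerns the passage from a small criterion value to a small error. The original argument uses three local estimates on the derivatives of the markups, a two-stage analysis of a recursive sequence, and a case distinction that involves second derivatives of the candidate function. I replace these with one global inequality: adding bidders multiplies every markup by at most a constant $\kappa<1$. The error at $u$ is then at most the criterion value plus the error at a point below $\kappa u$, and a logarithmic number of steps finishes the argument.

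The second change concerns the bid density. The original argument bounds the bias of each Legendre moment and passes through an information projection. I compare the estimator with a kernel-smoothed density, for which the unnormalized moments have no bias at all. One variance bound and one convexity inequality then give existence, uniqueness, and the rate.

The second aim is to determine when the theorem is true. I do not prove it exactly as printed, because it is false in one regime. His assumptions force $S$ to be odd. I prove his statement when $S=1$, when $D=0$, and when the bid support is locally constant in the covariates. For each odd $S\ge3$ and each $D\ge1$, I give a model and a kernel that satisfy his assumptions and for which the rate fails. The cause is a boundary bias in the estimated bid quantiles. Estimating these quantiles from the rescaled bids that already enter his density estimator gives the rate $r_L^*$ for all $S$ and $D$.

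Several ideas come from earlier work. Iterating the identifying equation toward zero, and comparing bids across numbers of bidders, are due to Guerre et al. (2009). Kim (2015) casts the iteration as a contraction mapping. Centorrino, Fève, and Florens (2026) stop a similar iteration after logarithmically many steps in a model of nonlinear pricing. The convexity argument and the Legendre bounds adapt Barron and Sheu (1991), whose information-projection route is also followed in Zincenko (2025). The final comparison of criteria is the usual one for sieves, as in Chen (2007) and Zincenko (2016). None of the results of these papers is assumed here.

Section 2 sets out the model. Section 3 defines the estimator and states the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B reproves two background facts of the kind that the original paper takes from the literature.

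[^1]: All references are to the manuscript of April 25, 2016. I have not compared it with the journal version, Zincenko (2018).

## 2 Auction Model and Data

### 2.1 Assumptions

Auction $l=1,\dots,L$ has $I_l$ bidders, covariates $X_l\in\mathbb R^D$, private values $V_{pl}$, and bids $B_{pl}$, for $p=1,\dots,I_l$. The values are not observed. Assumptions 1–5 restate those of Zincenko (2016) for a given integer $S\ge1$.

**Assumption 1.** *Auctions are independent and identically distributed. The pair $(I_l,X_l)$ has density $f_{IX}$ on $\mathcal I\times\mathcal X$, where $\mathcal I\subset\{2,3,\dots\}$ is finite with at least two elements and $\mathcal X$ is a compact rectangle with nonempty interior. Each $f_{IX}(i,\cdot)$ is positive and $C^{S+1}$. Given $(I_l,X_l)$, values are independent draws from a density $f_{V|X}(\cdot|X_l)$ that does not depend on $I_l$.*

**Assumption 2.** *The density $f_{V|X}$ is $C^S$ and bounded away from zero on its support $\{(v,z):\underline v(z)\le v\le\bar v(z),\ z\in\mathcal X\}$, where $0\le\underline v<\bar v\le\bar C_v$. The function $\lambda=U/U'$ is $C^{S+1}$ on $[0,\infty)$, with $\lambda(0)=0$ and $\lambda'\ge1$. Bids are $B_{pl}=s(V_{pl};I_l,X_l)$. The equilibrium strategy $s$ is continuous and strictly increasing in $v$, satisfies $s\le v$ with equality at $\underline v(z)$, and solves*
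$$s'=(i-1)\frac{f_{V|X}}{F_{V|X}}\,\lambda(v-s)\qquad\text{on }(\underline v(z),\bar v(z)].$$

The conditions on $\lambda$ are all that I use of his requirement $U\in\mathcal U_S$. I take smoothness on the support to include that $\underline v$ and $\bar v$ are $C^S$. He leaves this implicit, but the smoothness of the bid distribution on which his proof rests presupposes it.

### 2.2 Equilibrium Properties

Fix $x$ in the interior of $\mathcal X$ and a closed cube $\mathcal N$ centered at $x$ inside that interior. Let $v(\alpha|z)$ be the quantile function of values. With $i$ bidders, let $b_i(\alpha|z)$, $G_i(b|z)$, and $g_i(b|z)$ be the quantile function, c.d.f., and density of bids. Their support is $[\underline b(z),\bar b_i(z)]$, with $\underline b=\underline v$, and its length is $\Delta_i(z)$. The rescaled bid
$$B^*_{pl}=\frac{B_{pl}-\underline b(X_l)}{\Delta_{I_l}(X_l)}\in[0,1]$$
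has conditional c.d.f. $G_i^*(y|z)$ and density $g_i^*(y|z)$. Primes denote derivatives in the first argument, and $z$ is omitted when $z=x$.

Define the markup $R_i=\alpha b_i'/(i-1)$. In terms of quantiles, the equilibrium equation reads
$$R_i=\lambda(v-b_i),\qquad\text{that is,}\qquad v=b_i+\lambda^{-1}(R_i).\tag{1}$$

The first lemma is a version of the regularity results of Guerre et al. (2009) and Campo, Guerre, Perrigne, and Vuong (2011).

**Lemma 1.** *Under Assumptions 1–2, the functions $b_i$, $b_i'$, $G_i^*$, and $g_i^*$ are $C^S$ on $[0,1]\times\mathcal N$, and $b_i'$ and $g_i^*$ are positive there. Moreover, $y\,\partial_y^{S+1}g_i^*(y|z)$ is continuous and bounded on $(0,1]\times\mathcal N$.*

*Proof.* See Appendix B.1. □

The second lemma is the inequality that drives the argument. Let $\underline i=\min\mathcal I$.

**Lemma 2.** *Under Assumptions 1–2, there is $\kappa\in(0,1)$ such that $R_i\le\kappa R_{\underline i}$ on $[0,1]$ for all $i\in\mathcal I\setminus\{\underline i\}$.*

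*Proof.* See Appendix A.1. □

## 3 Nonparametric Estimation

Let $\bar R=\max_{[0,1]}R_{\underline i}$ and fix $\bar u\in(0,\bar R)$. The parameter space $\mathscr H_S$ consists of the $C^{S+1}$ functions $\phi$ on $[0,\bar R]$ with $\phi(0)=0$, $0<\phi'\le1$, and derivatives of orders $2,\dots,S+1$ bounded by a constant. The constant is large enough that $\lambda^{-1}\in\mathscr H_S$.

I write $\|\cdot\|_A$ for the sup-norm on $A$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms on $[0,1]$. The letters $c$ and $C$ denote positive constants that do not depend on $L$. The abbreviation w.p.a.1 means with probability approaching one.

### 3.1 Population Criterion

The criterion is
$$Q_\varepsilon(\phi)=\sum_{i\ne\underline i}\big\|b_i-b_{\underline i}+\phi(R_i)-\phi(R_{\underline i})\big\|_{[\varepsilon,1-\varepsilon]}.$$
By (1), it can be written as
$$Q_\varepsilon(\phi)=\sum_{i\ne\underline i}\big\|\psi(R_i)-\psi(R_{\underline i})\big\|_{[\varepsilon,1-\varepsilon]},\qquad\psi=\phi-\lambda^{-1}.\tag{2}$$

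**Lemma 3.** *Under Assumptions 1–2, there is $C$ such that, for all sufficiently small $\varepsilon>0$ and every 1-Lipschitz $\phi$ with $\phi(0)=0$,*
$$\|\phi-\lambda^{-1}\|_{[0,\bar u]}\le C\big[\varepsilon+Q_\varepsilon(\phi)\log(1/\varepsilon)\big].$$

*Proof.* See Appendix A.2. □

### 3.2 First-Stage Estimators

**Assumption 3.** *The kernel $k$ is symmetric and $C^{S+1}$, vanishes outside $[-1,1]$, and integrates to one. Its moments of orders $1,\dots,S$ are zero, and its moment of order $S+1$ is positive.*

Odd moments of a symmetric kernel vanish, so $S$ must be odd.

**Assumption 4.** *With $n=2S+D+2$ and positive constants $\gamma_X,\gamma_\mu,\gamma_J,\gamma_\varepsilon$,*
$$h_X=\gamma_X\Big(\frac{\log L}{L}\Big)^{1/n},\quad h_\mu=\gamma_\mu L^{-1/n},\quad J=\Big\lceil\gamma_JL^{\frac{2(S+1)}{(2S+3)n}}\Big\rceil,\quad h_\varepsilon=\gamma_\varepsilon L^{-\frac{S+1}{n+1}}.$$

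Put $\delta_L=L^{-2S(S+1)/[(2S+3)n]}$. Comparing exponents shows that, for $h\in\{h_X,h_\mu\}$,
$$\delta_L\asymp J^{-S},\qquad h^S=o(\delta_L),\qquad\frac1{Lh^D}=O(J^{-2S-3}),\qquad h_\varepsilon=O(\delta_L).\tag{3}$$

Fix $i$ and let $K$ be the product kernel, with $K\equiv1$ if $D=0$. Let $\omega_l(h)$ be weights that sum to one and are proportional to $\mathbb 1\{I_l=i\}K((x-X_l)/h)$. The bid c.d.f. and quantiles are estimated by
$$\hat G_i(b)=\sum_l\frac{\omega_l(h_X)}{I_l}\sum_p\mathbb 1\{B_{pl}\le b\},\qquad\hat b_i(\alpha)=\inf\{b\ge0:\hat G_i(b)\ge\alpha\}.\tag{4}$$

Let $\pi_0=1,\pi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\mathcal P_J$ be the space of polynomials of degree at most $J$. The estimator $\hat g_i^*$ is the density on $[0,1]$ with $\log\hat g_i^*\in\mathcal P_J$ that solves
$$\int_0^1\pi_j\,\hat g_i^*=\sum_l\frac{\omega_l(h_\mu)}{I_l}\sum_p\pi_j(B^*_{pl}),\qquad j=1,\dots,J.\tag{5}$$
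As in the original theorem, the support endpoints are known. Set
$$\hat g_i(b)=\frac1{\Delta_i(x)}\,\hat g_i^*\Big(\frac{b-\underline b(x)}{\Delta_i(x)}\Big),\qquad\hat R_i(\alpha)=\frac{\alpha}{(i-1)\,\hat g_i(\hat b_i(\alpha))}.$$

Two conventions make everything well defined. If $\hat b_i(\alpha)$ lies outside $[\underline b(x),\bar b_i(x)]$, then $\hat g_i$ is evaluated at the nearest endpoint. Each $\phi\in\mathscr H_S$ is extended beyond $\bar R$ in any 1-Lipschitz way.

The movement of the support within the kernel window is measured by
$$\rho_i=\sup_{\max_d|z_d-x_d|\le h_X}\max\big\{|\underline b(z)-\underline b(x)|,\ |\bar b_i(z)-\bar b_i(x)|\big\}.$$
Lemma 1 gives $\rho_i=O(h_X)$, and $\rho_i=0$ when $D=0$. The *rescaled version* of the estimators replaces $B_{pl}$ in (4) by $\underline b(x)+\Delta_i(x)B^*_{pl}$ and changes nothing else.

**Lemma 4.** *Under Assumptions 1–4, the following hold for each $i\in\mathcal I$.*

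1. *Equations (5) have a unique solution w.p.a.1, and $\|\hat g_i^*-g_i^*\|_\infty=O_P(\delta_L)$.*
2. *$\|\hat b_i-b_i\|_{(0,1)}+\|\hat R_i-R_i\|_{(0,1)}=O_P(\delta_L+\rho_i)$. For the rescaled version, the bound is $O_P(\delta_L)$.*

*Proof.* See Appendix A.3. □

### 3.3 The Estimator and Its Rate of Convergence

**Assumption 5.** *The sieves $\mathscr H^{(L)}$ are finite-dimensional subsets of $\mathscr H_S$ for large $L$. For each $\tilde\phi\in\mathscr H_S$, $\inf_{\phi\in\mathscr H^{(L)}}\|\phi-\tilde\phi\|_{[0,\bar R]}=O(\delta_L)$.*

Let $\hat Q$ be $Q_{h_\varepsilon}$ with $(\hat b_i,\hat R_i)$ in place of $(b_i,R_i)$. The estimator $\hat\lambda^{-1}$ is any minimizer of $\hat Q$ over $\mathscr H^{(L)}$. The rate $r_L^*$ solves $r_L^*\log r_L^*=1/\delta_L$, so $1/r_L^*\asymp\delta_L\log L$.

**Theorem 1.** *Under Assumptions 1–5,*
$$\|\hat\lambda^{-1}-\lambda^{-1}\|_{[0,\bar u]}=O_P\big((\delta_L+\max_i\rho_i)\log L\big).\tag{6}$$
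*Moreover,*
$$r_L^*\,\|\hat\lambda^{-1}-\lambda^{-1}\|_{[0,\bar u]}=O_P(1)\tag{7}$$
*in each of the following cases:*

1. *$S=1$, for any $D$;*
2. *$D=0$, or more generally $\underline b$ and all $\bar b_i$ are constant near $x$, for any $S$;*
3. *the rescaled version is used, for any $S$ and $D$.*

*Proof.* See Appendix A.4. □

#### 3.3.1 Discussion: The Remaining Case

Zincenko (2016) asserts (7) for the original estimator without restriction. His eq. (A.8), which he takes from Marmer and Shneyerov (2012), bounds the error of $\hat G_i$ by $O_P(h_X^{S+1})$ on the whole bid support. The resulting quantile bound, wherever it is valid, also yields (7) by the argument given here, because $\rho_i$ enters only through $\hat b_i$.

When an endpoint moves, however, $z\mapsto G_i(b|z)$ has a kink for $b$ near that endpoint. The bias there can be of order $h_X$ despite the order of the kernel, and trimming at $h_\varepsilon\ll h_X$ does not remove it. This is harmless when $S=1$, since then $h_X=o(\delta_L)$. For larger $S$ it invalidates the theorem itself.

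**Proposition 1.** *For every odd $S\ge3$ and every $D\ge1$, there are a model and a kernel that satisfy Assumptions 1–3 and have the following property. Let $\bar u$ be close enough to $\bar R$, let Assumptions 4–5 hold, and let the sieves contain the functions $u\mapsto\theta u$ for $\theta\in[1/2,1]$. Then, w.p.a.1, every minimizer of the original criterion satisfies $\|\hat\lambda^{-1}-\lambda^{-1}\|_{[0,\bar u]}\ge ch_X$. Since $r_L^*h_X\to\infty$, (7) fails.*

*Proof.* See Appendix A.5. □

Any sieve can be enlarged to contain these linear functions, and the Bernstein sieve that he recommends already contains them. Proposition 1 plays no part in the proof of Theorem 1.

## 4 Concluding Remarks

The rate $r_L^*$ has two sources. The factor $\delta_L$ is the error bound for the bid density. The logarithm counts the steps needed for markups to shrink from $\bar u$ to the trimming level.

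Theorem 1 proves the original statement for every admissible pair $(S,D)$ for which it is true. For the other pairs, it gives the same rate after rescaling the bids. I have not studied estimated support endpoints or the optimality of the rate.

## A Appendix: Proofs

### A.1 Proof of Lemma 2

Fix $i>\underline i$ and put $d=b_i-b_{\underline i}$, so that $d(0)=0$. At any $\alpha>0$ with $d(\alpha)\le0$, equation (1) gives $R_i\ge R_{\underline i}>0$, and hence
$$\alpha d'(\alpha)=(i-1)R_i-(\underline i-1)R_{\underline i}>0.$$
If $d(\alpha_1)\le0$ for some $\alpha_1>0$, then $d$ attains its minimum over $[0,\alpha_1]$ at a positive point. There $d\le0$ and $d'\le0$, which contradicts the display. So $d>0$ on $(0,1]$, and (1) gives $R_i<R_{\underline i}$ on $(0,1]$.

Differentiating (1) at zero, with $b_i'(0)=(i-1)R_i'(0)$, gives
$$R_i'(0)=\frac{v'(0)}{i-1+1/\lambda'(0)},$$
which is strictly decreasing in $i$. Thus $R_i/R_{\underline i}$ extends continuously to $[0,1]$ and is below one everywhere. Let $\kappa$ be its maximum over $\alpha$ and $i$. □

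### A.2 Proof of Lemma 3

Fix $i>\underline i$ and choose $\alpha_0\in(0,1)$ with $R_{\underline i}(\alpha_0)=\bar u$. Let $\varepsilon<\min\{\alpha_0,1-\alpha_0\}$ and put $u_\varepsilon=R_{\underline i}(\varepsilon)$. By Lemma 1, $u_\varepsilon\asymp\varepsilon$.

By the intermediate value theorem, each $u\in[u_\varepsilon,\bar u]$ equals $R_{\underline i}(\alpha)$ for some $\alpha\in[\varepsilon,\alpha_0]$. With $u'=R_i(\alpha)$, equation (2) and Lemma 2 give
$$|\psi(u)|\le Q_\varepsilon(\phi)+|\psi(u')|,\qquad0\le u'\le\kappa u.$$
Starting anywhere in $[0,\bar u]$, at most $C\log(1/\varepsilon)$ such steps lead into $[0,u_\varepsilon]$. On that interval $|\psi|\le2u_\varepsilon\le C\varepsilon$, because $\phi$ and $\lambda^{-1}$ are 1-Lipschitz and vanish at zero. □

### A.3 Proof of Lemma 4

Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\mathcal P_J$. Since $\|\pi_j\|_\infty=\sqrt{2j+1}$, the Cauchy–Schwarz inequality gives
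$$\|q\|_\infty\le(J+1)\|q\|_2\qquad\text{for }q\in\mathcal P_J.\tag{A.1}$$
I also use a classical approximation bound.

**Lemma A.1.** *Let $\ell\in C^S[0,1]\cap C^{S+1}(0,1]$ satisfy $|y\,\ell^{(S+1)}(y)|\le C_0$. For $J\ge S$, $\|\ell-\Pi\ell\|_2\le CJ^{-S-1}$ and $\|\ell-\Pi\ell\|_\infty\le CJ^{-S}$, where $C$ depends only on $S$ and $C_0$.*

*Proof.* See Appendix B.2. □

Fix $i$. For $h\in\{h_X,h_\mu\}$, define
$$W_l=\frac{\mathbb 1\{I_l=i\}\,K((x-X_l)/h)}{h^Df_{IX}(i,x)},$$
so that $\omega_l(h)=W_l/\sum_mW_m$. A change of variables and Taylor's formula give
$$E|W_l|\le C,\qquad EW_l^2\le Ch^{-D},\qquad E[W_l\,a(X_l)]=a(x)+O(h^S).\tag{A.2}$$
The last bound is uniform over functions $a$ in any bounded subset of $C^S(\mathcal N)$.

**1.** Take $h=h_\mu$ and define
$$\bar g(y)=E[W_l\,g_i^*(y|X_l)],\qquad\tilde\mu_j=\frac1L\sum_l\frac{W_l}{I_l}\sum_p\pi_j(B^*_{pl}),\qquad\tilde g=\sum_{j=0}^J\tilde\mu_j\pi_j.$$
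Then $E\tilde\mu_j=\int\pi_j\bar g$ exactly. Because $g_i^*$ is bounded and $\|\pi_j\|_2=1$, we also have $\operatorname{var}\tilde\mu_j\le C/(Lh^D)$ uniformly in $j$. By (3),
$$\|\tilde g-\Pi\bar g\|_2=O_P(J^{-S-1}).$$

By (A.2) and Lemma 1, $\|\bar g-g_i^*\|_\infty=O(h^S)$, so $\bar g\ge c$ for large $L$. The bounds on the $y$-derivatives of $g_i^*$ pass to $\bar g$, because $E|W_l|\le C$. Hence $\log\bar g$ satisfies the hypothesis of Lemma A.1 uniformly in $L$. With $q_0=\Pi\log\bar g$, it follows that $\|q_0-\log\bar g\|_\infty=O(J^{-S})$ and
$$\eta:=\|\Pi e^{q_0}-\tilde g\|_2\le\|e^{q_0}-\bar g\|_2+\|\Pi\bar g-\tilde g\|_2=O_P(J^{-S-1}).$$

Consider the strictly convex function $\Phi(q)=\int_0^1(e^q-\tilde gq)$ on $\mathcal P_J$. If $d\in\mathcal P_J$ and $\|d\|_2\le1/(J+1)$, then $\|d\|_\infty\le1$ by (A.1). Therefore
$$\Phi(q_0+d)-\Phi(q_0)=\int(e^{q_0}-\tilde g)\,d+\int e^{q_0}(e^d-1-d)\ \ge\ -\eta\|d\|_2+c\|d\|_2^2.$$
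Since $(J+1)\eta=o_P(1)$, the right side is positive on the boundary of this ball w.p.a.1. So $\Phi$ has a minimizer $\hat q$ inside the ball. The inequality $\Phi(\hat q)\le\Phi(q_0)$ gives $\|\hat q-q_0\|_2\le\eta/c$, and (A.1) gives $\|\hat q-q_0\|_\infty=O_P(J^{-S})$. Consequently, $\|e^{\hat q}-g_i^*\|_\infty=O_P(\delta_L)$.

The first-order conditions are $\int\pi_je^{\hat q}=\tilde\mu_j$ for $j=0,\dots,J$. They show that $\tilde\mu_0=\int e^{\hat q}=1+O_P(\delta_L)$ and that $e^{\hat q}/\tilde\mu_0$ solves (5). Any solution of (5), multiplied by $\tilde\mu_0$, is the exponential of a critical point of $\Phi$, so the solution is unique. This proves part 1.

**2.** Take $h=h_X$ and define
$$\tilde G(b)=\frac1L\sum_l\frac{W_l}{I_l}\sum_p\mathbb 1\{B_{pl}\le b\},$$
so that $\hat G_i=\tilde G/\tilde G(\infty)$. Only auctions with $I_l=i$ contribute. Let $\epsilon_l$ be independent random signs. The symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1) gives
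$$E\|\tilde G-E\tilde G\|_{\mathbb R}\le\frac2L\,E\sup_b\Big|\sum_l\epsilon_lW_l\mathbb 1\{B_{1l}\le b\}\Big|\le4\Big(\frac{EW_l^2}{L}\Big)^{1/2}=O(\delta_L).\tag{A.3}$$
For the second inequality, condition on the data and order the auctions by $B_{1l}$. The supremum is then at most a maximum of partial sums of independent centered terms, and Doob's $L^2$ inequality applies.

For the bias, put $y=(b-\underline b(x))/\Delta_i(x)$. The c.d.f. $G_i^*(\cdot|z)$ is uniformly Lipschitz on $\mathbb R$. Hence $G_i(b|z)=G_i^*(y|z)+O(\rho_i)$, uniformly in $b$ and in $z$ within the kernel window. Applying (A.2) to $G_i^*(y|\cdot)$ gives $E\tilde G(b)=G_i(b)+O(h^S+\rho_i)$. Thus
$$\eta':=\|\hat G_i-G_i\|_{\mathbb R}=O_P(\delta_L+\rho_i).$$

To invert this bound, let $c=\min g_i$ on the support and take $t>\eta'/c$. If $b_i(\alpha)+t\le\bar b_i(x)$, then $\hat G_i(b_i(\alpha)+t)>\alpha$. If $b_i(\alpha)-t\ge\underline b(x)$, then $\hat G_i(b)<\alpha$ for all $b\le b_i(\alpha)-t$. In any case $\hat b_i(\alpha)$ lies in $[\underline b(x)-\rho_i,\bar b_i(x)+\rho_i]$, since this interval contains every bid with nonzero weight. Together these facts give
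$$\|\hat b_i-b_i\|_{(0,1)}\le\rho_i+\eta'/c.$$

The bound for $\hat R_i$ follows from this and part 1, because $g_i$ is Lipschitz and bounded away from zero on its support.

In the rescaled version, the bids in (4) lie in $[\underline b(x),\bar b_i(x)]$ and have conditional c.d.f. exactly $G_i^*(y|z)$. The same argument applies with $\rho_i$ replaced by zero. □

### A.4 Proof of Theorem 1

Every $\phi\in\mathscr H_S$ is 1-Lipschitz, so Lemma 4 gives
$$\xi_L:=\sup_{\phi\in\mathscr H_S}|\hat Q(\phi)-Q_{h_\varepsilon}(\phi)|=O_P(\delta_L+\max_i\rho_i).$$
By Assumption 5, choose $\phi_L\in\mathscr H^{(L)}$ with $\|\phi_L-\lambda^{-1}\|_{[0,\bar R]}=O(\delta_L)$. All markups lie in $[0,\bar R]$ by Lemma 2, so (2) gives $Q_{h_\varepsilon}(\phi_L)=O(\delta_L)$. Since $\hat Q(\hat\lambda^{-1})\le\hat Q(\phi_L)$,
$$Q_{h_\varepsilon}(\hat\lambda^{-1})\le Q_{h_\varepsilon}(\phi_L)+2\xi_L=O_P(\delta_L+\max_i\rho_i).$$
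Lemma 3 with $\varepsilon=h_\varepsilon=O(\delta_L)$ now yields (6).

In case 1, $\rho_i=O(h_X)=o(\delta_L)$ by (3). In case 2, $\rho_i=0$ for large $L$. In case 3, $\rho_i$ is absent from Lemma 4. In each case the error is $O_P(\delta_L\log L)$, which is (7). □

### A.5 Proof of Proposition 1

Write $h=h_X$. For $S\ge3$ we have $2S(S+1)/(2S+3)>2$, so $\delta_L=o(h^2)$ and $r_L^*h\to\infty$.

*The model.* Let $(I,X)$ be uniform on $\{2,3\}\times[-1/4,1/4]^D$, and take $x=0$. Let $U(y)=y$, so that $\lambda^{-1}(u)=u$, and let
$$v(\alpha|z)=(14-2z_1)\alpha-(6-3z_1)\alpha^2.$$
Since $v'\ge1$, Assumptions 1–2 hold. Solving (1) gives
$$b_2=(7-z_1)\alpha-(2-z_1)\alpha^2,\qquad b_3=\tfrac23(14-2z_1)\alpha-\tfrac12(6-3z_1)\alpha^2.$$
Thus $\underline b=0$, $\bar b_2=5$, and $\bar b_3(z)=\bar b+z_1/6$ with $\bar b=19/3$. At $z=0$,
$$R_2=7\alpha-4\alpha^2,\qquad R_2-R_3=\tfrac73\alpha-\alpha^2\in[0,\tfrac43],\qquad b_3'(1)=\tfrac{10}3,\qquad b_3''=-6.$$
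Here $R_2(1)=3<\bar R=49/16$. Take any $\bar u\in(3,\bar R)$.

*The kernel.* Let $\zeta$ be smooth and nonincreasing, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. For small $\sigma>0$, put
$$T(\tau)=-\tfrac\tau2\,\zeta(\tau/\sigma)+P(\tau).$$
Here $P$ is smooth, supported in $(1/2,1)$, and chosen so that $\int_0^1\tau^jT(\tau)\,d\tau$ is zero for $0\le j\le S-2$ and equals $\sigma^2$ for $j=S-1$. These moments of the first term are $O(\sigma^2)$, so we can take $|P|+|P'|=O(\sigma^2)$.

Let $-\nu=\min_{\tau\ge0}T(\tau)$, so that $\nu\ge\sigma/4$. Fix $\sigma$ small enough that $T'\ge-1/2$ everywhere and $T\le\nu/2$ on $[0,\infty)$. Define $k(t)=T''(|t|)$, which is smooth and symmetric. Integration by parts gives $\int k=1$, and $\int t^jk(t)\,dt=2j(j-1)\int_0^1\tau^{j-2}T(\tau)\,d\tau$ for even $j\ge2$. So Assumption 3 holds. It also gives
$$\int k(t)(t-\tau)_+\,dt=T(\tau)\qquad\text{for }\tau\ge-\sigma/2.\tag{A.4}$$

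*The first stage.* Since $\rho_2=0$, Lemma 4 shows that $\hat b_2$ and $\hat R_2$ have errors $O_P(h^2)$.

For $i=3$, let $\Gamma(\cdot|z)$ be the inverse of the quadratic $b_3(\cdot|z)$, continued slightly past $\alpha=1$. For $|z_1|\le h$ and $0\le b\le\bar b+h\sigma/12$,
$$G_3(b|z)=\Gamma-(\Gamma-1)_+=\Gamma(b|z)-\tfrac3{10}\big(b-\bar b-z_1/6\big)_++O(h^2).$$
Put $\tau(b)=6(\bar b-b)/h$ and $\chi(b)=b-\frac h6T(\tau(b))$. Integrate the last display against the kernel, and use (A.3), (A.4), and the symmetry of $k$. Uniformly over the same $b$,
$$\hat G_3(b)=\Gamma(b|0)-\tfrac3{10}\cdot\tfrac h6\,T(\tau(b))+O_P(h^2)=\Gamma(\chi(b)|0)+O_P(h^2).$$

We have $\chi'\ge1/2$, $\chi(0)=0$, and $\chi(\bar b)=\bar b$. So $\Gamma(\chi(\cdot)|0)$ increases on this interval, with slope bounded below, from zero to at least $1+ch$. Inverting gives $\hat b_3(\alpha)=\chi^{-1}(b_3(\alpha))+O_P(h^2)$ uniformly in $\alpha\in(0,1)$. With $\tau_\alpha=\tau(\chi^{-1}(b_3(\alpha)))\ge0$, this reads
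$$\hat b_3(\alpha)-b_3(\alpha)=\tfrac h6T(\tau_\alpha)+O_P(h^2).$$

The term $T(\tau_\alpha)$ is nonzero only if $1-\alpha=O(h)$. At $\bar b$, the derivative of $1/(2g_3)$ is $b_3''/(2b_3'(1))=-9/10$. Part 1 of Lemma 4 therefore gives $\hat R_3-R_3=-\frac9{10}\cdot\frac h6T(\tau_\alpha)+O_P(h^2)$. Since $b_3+R_3=b_2+R_2$, we obtain, uniformly in $\alpha$,
$$\hat r(\alpha):=\hat b_3+\hat R_3-\hat b_2-\hat R_2=\tfrac h{60}T(\tau_\alpha)+O_P(h^2).$$

*The minimizer.* With $\psi(u)=\phi(u)-u$,
$$\hat Q(\phi)=\big\|\hat r+\psi(\hat R_3)-\psi(\hat R_2)\big\|_{[h_\varepsilon,1-h_\varepsilon]}.$$
Consider $\phi_L(u)=(1-\nu h/320)u$, which belongs to the sieve. Its extension beyond $\bar R$ matters only by $O_P(h^2)$. Up to $O_P(h^2)$, it adds $\frac{\nu h}{320}(R_2-R_3)$ to $\hat r$. This quantity lies in $[0,\nu h/240]$, and it equals $\nu h/240+O(h^2)$ wherever $T(\tau_\alpha)\ne0$. Since $-\nu\le T(\tau_\alpha)\le\nu/2$,
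$$\hat Q(\hat\lambda^{-1})\le\hat Q(\phi_L)\le\frac{\nu h}{80}+O_P(h^2).$$

On the other hand, $T(\tau_{\alpha_L})=-\nu$ at some $\alpha_L$ with $1-\alpha_L\asymp h$, and this point is not trimmed. There $\hat R_2$ and $\hat R_3$ converge to $3$ and $5/3$, so both are below $\bar u$ w.p.a.1. Hence
$$\hat Q(\hat\lambda^{-1})\ge\frac{\nu h}{60}-2\|\hat\lambda^{-1}-\lambda^{-1}\|_{[0,\bar u]}-O_P(h^2).$$
The two bounds give $\|\hat\lambda^{-1}-\lambda^{-1}\|_{[0,\bar u]}\ge\nu h/480-O_P(h^2)$, with a remainder that does not depend on the choice of minimizer. □

## B Appendix: Proofs of Background Lemmas

### B.1 Proof of Lemma 1

I use the uniform contraction principle (Chow and Hale, 1982, ch. 2). It states that if a self-map of a Banach space is a contraction uniformly in a parameter, and is jointly $C^S$ in its argument and the parameter, then its fixed point is $C^S$ in the parameter.

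By the implicit function theorem, $v$ and $v'=1/f_{V|X}(v|z)$ are $C^S$ on $[0,1]\times\mathcal N$. Extend $v'$ as a $C^S$ function slightly beyond this set. Redefine $\lambda$ outside $[0,\bar C_v]$ so that it is $C^{S+1}$ on $\mathbb R$ with a positive bounded derivative.

For $\alpha>0$, put $m=(v-b_i)/\alpha$. Then $0\le m\le\max v'$, and (1) becomes
$$\alpha m'=A(\alpha,m,z):=v'(\alpha|z)-m-(i-1)\,m\int_0^1\lambda'(t\alpha m)\,dt.\tag{B.1}$$
The function $A$ is $C^S$, and $\partial_mA=-1-(i-1)\lambda'(\alpha m)$ lies in $[-\Lambda,-1]$ for some $\Lambda$. Using the integrating factor $t^\Lambda$, we find that $M(t)=m(t\alpha|z)$ solves
$$M(t)=\int_0^1w^{\Lambda-1}\big[\Lambda M(wt)+A(wt\alpha,M(wt),z)\big]\,dw.$$
On the bounded continuous functions on $(0,1]$, the right side is a contraction with modulus $1-1/\Lambda$. It is $C^S$ in $(M,\alpha,z)$, because the derivatives of $A$ are uniformly continuous on compact sets. Hence $m(\alpha|z)=M(1)$ extends to a $C^S$ function on $[0,1]\times\mathcal N$.

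At a zero of $m$, (B.1) would give $\alpha m'=v'>0$. This is impossible at $\alpha=0$, and it contradicts $m\ge0$ at $\alpha>0$. So $m>0$. It follows that $b_i=v-\alpha m$ and $b_i'=(i-1)m\int_0^1\lambda'(t\alpha m)\,dt$ are $C^S$, with $b_i'>0$. Rescaling and inverting $b_i$ shows that $G_i^*$ and $g_i^*$ are $C^S$, with $g_i^*>0$.

Finally, the ratio $H=G_i^*/g_i^*$ equals $(i-1)\lambda(v-b_i)/\Delta_i(z)$ evaluated at $\alpha=G_i^*(y|z)$. So $H$ has $S+1$ jointly continuous derivatives in $y$ on $[0,1]\times\mathcal N$, and $g_i^*=G_i^*/H$ has the same property for $y>0$. Differentiating $G_i^*=Hg_i^*$ a total of $S+1$ times shows that $H\,\partial_y^{S+1}g_i^*$ is bounded. Since $H\ge cy$, the last claim follows. □

### B.2 Proof of Lemma A.1

Let $r=S+1$, $w=y(1-y)$, and $a_j=\int\ell\pi_j$. For $j\ge r$, let $c_j=(j+r)!/(j-r)!\asymp j^{2r}$. Differentiating Legendre's equation $s$ times gives
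$$\big(w^{s+1}\pi_j^{(s+1)}\big)'=-(j-s)(j+s+1)\,w^s\pi_j^{(s)}.$$
Iterating yields $(w^r\pi_j^{(r)})^{(r)}=(-1)^rc_j\pi_j$. Integrate by parts $r$ times. The boundary terms vanish because $\ell\in C^S[0,1]$, so
$$\int_0^1w^r\ell^{(r)}\pi_j^{(r)}=c_ja_j.$$
Taking $\ell$ to be a Legendre polynomial shows that the functions $\pi_j^{(r)}/\sqrt{c_j}$ are orthonormal for the weight $w^r$. Bessel's inequality and $r\ge2$ then give
$$\sum_{j\ge r}c_ja_j^2\le\int_0^1w^r\big(\ell^{(r)}\big)^2\le C_0^2.$$
Hence $\sum_{j>J}a_j^2\le CJ^{-2r}$. By the Cauchy–Schwarz inequality,
$$\sum_{j>J}|a_j|\sqrt{2j+1}\le C\Big(\sum_{j>J}j^{1-2r}\Big)^{1/2}\le CJ^{-S}.$$
These are the two stated bounds. □

## References

A. R. Barron and C. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19(3):1347–1369, 1991.

S. Campo, E. Guerre, I. Perrigne, and Q. Vuong. Semiparametric estimation of first-price auctions with risk-averse bidders. *Review of Economic Studies*, 78:112–147, 2011.

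S. Centorrino, F. Fève, and J.-P. Florens. Identification and estimation of consumers' preferences from repeated observations under nonlinear pricing. arXiv:2604.25507, 2026.

X. Chen. Large sample sieve estimation of semi-nonparametric models. In *Handbook of Econometrics*, volume 6B, chapter 76, pages 5549–5632. Elsevier, 2007.

S.-N. Chow and J. K. Hale. *Methods of Bifurcation Theory*. Springer, 1982.

E. Guerre, I. Perrigne, and Q. Vuong. Nonparametric identification of risk aversion in first-price auctions under exclusion restrictions. *Econometrica*, 77(4):1193–1227, 2009.

D. Kim. Nonparametric estimation of utility function in first-price sealed-bid auctions. *Economics Letters*, 126:101–106, 2015.

V. Marmer and A. Shneyerov. Quantile-based nonparametric inference for first-price auctions. *Journal of Econometrics*, 167:345–357, 2012.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

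F. Zincenko. Nonparametric estimation of first-price auctions with risk-averse bidders. Manuscript, University of Pittsburgh, April 25, 2016.

F. Zincenko. Nonparametric estimation of first-price auctions with risk-averse bidders. *Journal of Econometrics*, 205(2):303–335, 2018.

F. Zincenko. Nonparametric estimation of conditional densities by generalized random forests. arXiv:2309.13251, version of March 2025.
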